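# Empirical phi-divergence estimators and test statistics under arbitrary outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far arbitrary outliers can move the empirical likelihood estimator, the empirical minimum phi-divergence estimators and the related test statistics when the estimating functions are unbounded. Their common influence function suggests that one outlier ruins all of them. We show that the outcome is governed instead by an angle $\beta\in[0,\pi/2]$ attached to the model. If $\beta=\pi/2$, no estimator is locally uniformly root-$n$ consistent, even with clean data. If $\beta<\pi/2$, the unmodified empirical likelihood estimator has error at most $C\sqrt{(k+z)/n}$ with probability $1-e^{-z}$, whichever $k$ observations are replaced, under second moments only. Its maximal bias is found exactly, as is that of the other minimum divergence estimators, and it factors into a constant of the model and a constant of the divergence. For a class of models that includes the mean-variance example of Qin and Lawless, the worst-case inflation per outlier is $-2\log\cos\beta$ for the empirical likelihood ratio statistic and only $2(1-\cos\beta)$ for the empirical modified likelihood ratio statistic. Finally, if $\beta=0$, the chi-square limits survive arbitrary outliers.

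## 1. Introduction

Empirical likelihood (EL), due to Owen (1988), was adapted to general estimating functions by Qin and Lawless (1994). Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ on a space $\mathcal X$, and suppose that $\theta_0\in\Theta\subset\mathbb R^p$ satisfies the $r\ge p$ equations
$$E_F[g(X,\theta_0)]=0.\tag{1}$$
The EL probabilities at $\theta$, multiplied by $n$, are
$$w_i(\theta)=\frac1{1+t(\theta)^Tg(X_i,\theta)},\qquad \sum_i w_i(\theta)g(X_i,\theta)=0,\tag{2}$$
and the EL estimator $\hat\theta$ maximizes $\sum\log w_i(\theta)$. We write $\hat w_i,\hat t$ for the values at $\hat\theta$ and $w_{0i},t_0$ for those at $\theta_0$.

Let $\phi$ be twice continuously differentiable on $(0,\infty)$, with $\phi''>0$, $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. The function $\rho(w)=w\phi(1/w)$ has the same properties, and we put $\rho(0)=\rho(0+)$. For testing $\theta=\theta_0$, Balakrishnan, Martín and Pardo (2014) compared the EL ratio statistic $L_n=2\sum\log(\hat w_i/w_{0i})$ with
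$$T_n^\phi=2\sum_i\{\rho(w_{0i})-\rho(\hat w_i)\},\qquad S_n^\phi=2\sum_i w_{0i}\,\phi(\hat w_i/w_{0i}).\tag{3}$$
The superscript $\lambda$ refers to $\phi_\lambda(x)=\{x^{\lambda+1}-x-\lambda(x-1)\}/\{\lambda(1+\lambda)\}$, extended by continuity to $\lambda=0,-1$. Thus $T_n^0=L_n$, and $S_n^{-1}$ is the empirical modified likelihood ratio statistic.

The empirical minimum $\phi$-divergence estimator $\hat\theta_\phi$ (Newey and Smith, 2004; Broniatowski and Keziou, 2012) solves
$$\min\Big\{\sum_i\rho(w_i):\ \theta\in\Theta,\ w_i\ge0,\ \sum_i w_i=n,\ \sum_i w_ig(X_i,\theta)=0\Big\}.\tag{4}$$
EL is the case $\rho(w)=w-1-\log w$.

Balakrishnan et al. (2014) observed in simulations that $S_n^{-1}$ resists contamination better than $L_n$. They also showed that the influence function cannot explain this, because it does not depend on $\phi$; see Toma (2013) for the estimators and Lindsay (1994) for the parametric analogue.

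The influence function of $\hat\theta_\phi$ is linear in $g$, and unbounded estimating functions have accordingly been regarded as incompatible with robustness. Tsao and Zhou (2001) showed that one outlier breaks down the EL interval for a mean. Ronchetti and Trojani (2001) replace $g$ by a bounded function. Imbens, Spady and Johnson (1998) and Schennach (2007) describe the instability of EL under misspecification. The closest positive result is that of Kitamura, Otsu and Evdokimov (2013), who prove minimax robustness of the minimum Hellinger distance estimator in neighbourhoods of radius $O(n^{-1/2})$. They either trim $g$ or impose moment bounds on the perturbed distributions.

Here $g$ is not trimmed, the outliers are unrestricted, and their number may be a positive fraction of $n$. We show that overidentifying restrictions make EL robust whenever locally uniform root-$n$ estimation is possible at all, and we obtain the constants that distinguish one divergence from another.

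Section 2 introduces the angle of the model. Section 3 gives the finite-sample bound and its converse. The maximal bias is derived in Section 4, and the test statistics are treated in Section 5. Section 6 contains two examples and Section 7 some concluding remarks.

## 2. Contaminated samples and the angle of the model

Let $\mathcal Y_k$ be the set of samples $Y=(Y_1,\dots,Y_n)$ obtained by replacing at most $k$ of the $X_i$ by arbitrary points of $\mathcal X$. From now on, (2)–(4) are computed from $Y$. A supremum over $\mathcal Y_k$ also runs over all minimizers, and outer probability is used where needed.

Put $G_x(\theta)=\partial g(x,\theta)/\partial\theta^T$ and $\mu(\theta)=E_F[g(X,\theta)]$. The following conditions are assumed throughout.

**i)** $\Theta$ is compact and convex, $\theta_0$ is an interior point satisfying (1), and $g(x,\cdot)$ is continuously differentiable. The matrix $S_{11}=E_F[g(X,\theta_0)g(X,\theta_0)^T]$ is finite and positive definite, and $G=E_F[G_X(\theta_0)]$ has rank $p$.

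**ii)** There is a constant $C_0$ such that, for every $\theta$ and every finitely supported probability measure $\nu$,
$$\Big\|\int G_x(\theta)\,d\nu\Big\|\le C_0\Big(1+\Big\|\int g(x,\theta)\,d\nu\Big\|\Big).$$

Condition ii) holds for all separable functions $g(x,\theta)=f(x)-h(\theta)$. It also holds if $\|G_x(\theta)\|\le C+u^Tg(x,\theta)$ for some vector $u$, as with central moments up to an even order.

Replacing $g$ by $S_{11}^{-1/2}g$ changes no estimator or statistic, so we take $S_{11}=I$. Then $\|G(\theta-\theta_0)\|$ is the distance from $\theta_0$ in the metric of the efficient information $G^TG$. Let $\Pi$ be the orthogonal projection on the range of $G$. Then $R=I-\Pi$ is the projection on the overidentifying directions.

Define $K(\theta)$ as the set of limits of $\int g(x,\theta)\,d\nu_j$, where the $\nu_j$ are finitely supported nonnegative measures with $\nu_j(\mathcal X)\to0$. This closed convex cone is the recession cone of the closed convex hull of $g(\mathcal X,\theta)$. It consists of the displacements of the moments that a vanishing amount of mass can produce. Directions of recession were used in EL, for another purpose, by Grendár and Špitalský (2014).

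With $K=K(\theta_0)$, the *angle of the model* is defined by
$$\cos\beta=\min\{\|Rv\|:\ v\in K,\ \|v\|=1\},$$
with $\beta=0$ if $K=\{0\}$. Thus $\beta<\pi/2$ means that $K$ meets the range of $G$ only at $0$, so that distant mass cannot imitate a change in $\theta$. For unbounded $g$ this requires $r>p$.

The divergence will enter through the constant
$$c_\phi=\sup_{w>0}\{-w\rho'(w)\}=\sup_{x>0}\{\phi'(x)-\phi(x)/x\}\in(0,\infty],$$
which equals $1$ for EL.

Let $\mathcal D\subset K$ be the compact set of limit points of $g(x,\theta_0)/\|g(x,\theta_0)\|$ as $\|g(x,\theta_0)\|\to\infty$. Two further conditions are used only when stated.

**iii)** $-\mu(\theta)\notin K(\theta)$ for $\theta\ne\theta_0$.

**iv)** $\mathcal D$ generates the convex cone $K$. For every $d\in\mathcal D$ and $s_n\to\infty$ there are $x_n$ with $g(x_n,\theta_0)/s_n\to d$.

We write $b(x)=1+\|g(x,\theta_0)\|$. Constants $C$ may change from line to line, but never depend on $n$, $k$ or the sample.

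**Lemma 1.** *Let $\nu$ be a finitely supported nonnegative measure of mass $W$, and let $m(\theta)=\int g(x,\theta)\,d\nu$.*

*(a) $\|m(\theta)-m(\theta')\|\le C\|\theta-\theta'\|(W+\|m(\theta')\|)$. In particular, $\|g(x,\theta)\|+\|G_x(\theta)\|\le Cb(x)$.*

*(b) If $\beta<\pi/2$ and iii) holds, there is $C_1$ such that*
$$\|\theta-\theta_0\|+\|m(\theta_0)\|\le C_1(\|\mu(\theta)+m(\theta)\|+W).$$
*Moreover, $\beta<\pi/2$ implies iii) when $\Theta$ is a small enough ball around $\theta_0$.*

*(c) If $K$ contains no line, then $\int b\,d\nu\le C(W+\|m(\theta_0)\|)$.*

**Proof.** (a) By ii), $\|\partial m/\partial\theta^T\|\le C_0(W+\|m(\theta)\|)$. Apply Gronwall's inequality on the segment from $\theta'$ to $\theta$.

(b) Otherwise there are $(\theta_j,\nu_j)$ for which the left side is $a_j>0$ and the expression in parentheses is $o(a_j)$. By (a), $a_j\le C+o(a_j)$. Hence $a_j$ is bounded and $W_j\to0$. Along a subsequence $\theta_j\to\theta$, and (a) gives $m_j(\theta)\to-\mu(\theta)$. By iii), $\theta=\theta_0$.

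Along a further subsequence, $(\theta_j-\theta_0)/a_j\to h$ and $m_j(\theta_0)/a_j\to v$, with $\|h\|+\|v\|=1$. We have $v\in K$ because $W_j/a_j\to0$, and $Gh+v=0$ by (a). This contradicts $\beta<\pi/2$.

If iii) failed at points $\theta_j\to\theta_0$, we could make the expression in parentheses $o(\|\theta_j-\theta_0\|)$, and the last step would give the same contradiction.

(c) There is $u$ with $u^Tv\ge2\|v\|$ on $K$. Since $\mathcal D\subset K$, it follows that $b(x)\le C+u^Tg(x,\theta_0)$ for all $x$. ∎

## 3. A finite-sample bound and its converse

Write $g_i(\theta)=g(Y_i,\theta)$, $G_i(\theta)=G_{Y_i}(\theta)$, $b_i=b(Y_i)$ and $\tilde g=(1,g^T)^T$. An omitted argument means $\theta_0$. The vector $\bar g_n=n^{-1}\sum g(X_i,\theta_0)$ always refers to the clean sample.

We split the indices into a bulk $\mathcal B$ and a remainder $\mathcal O$, which contains the outliers and the largest clean observations. Treating the latter as outliers is a device from robust mean estimation; see Diakonikolas, Kane and Pensia (2020). A splitting is called *$(\varepsilon,A,\eta)$-regular* if
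$$|\mathcal O|\le An\varepsilon,\quad \max_{\mathcal B}b_i\le\varepsilon^{-1/2},\quad \frac1n\sum_{\mathcal B}b_i^2\le A,\quad \Big\|\frac1n\sum_{\mathcal B}g_i\Big\|\le A\sqrt\varepsilon,\tag{5}$$
$$\frac1n\sum_{\mathcal B}\tilde g_i\tilde g_i^T1\{b_i\le A\}\succeq\frac I2,\qquad \sup_\theta\Big\|\frac1n\sum_{\mathcal B}G_i(\theta)-E_F[G_X(\theta)]\Big\|\le\eta.\tag{6}$$
For given weights $w$ we put
$$\Psi=\frac1n\sum_{\mathcal B}\rho(w_i),\qquad W=\frac1n\sum_{\mathcal O}w_i,\qquad m(\theta)=\frac1n\sum_{\mathcal O}w_ig_i(\theta),\qquad m=m(\theta_0).$$

**Lemma 2.** *(a) There is $A$ such that, for every $\eta>0$, the following holds for some $\varepsilon_0>0$. If $z\ge1$ and $\varepsilon=(k+z)/n\le\varepsilon_0$, then with probability at least $1-e^{-z}$ every $Y\in\mathcal Y_k$ has an $(\varepsilon,A,\eta)$-regular splitting.*

*(b) Let $k\ge1$ and $\varepsilon=k/n\to0$. There is $\eta_n\to0$ such that only $o_p(k)$ clean observations have $b(X_i)>\eta_n\varepsilon^{-1/2}$. With $\mathcal B=\{i:Y_i=X_i,\ b_i\le\eta_n\varepsilon^{-1/2}\}$ we have, uniformly over $\mathcal Y_k$,*
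$$\frac1n\sum_{\mathcal O}b(X_i)^2=o_p(1),\quad \frac1n\sum_{\mathcal B}g_i=\bar g_n+o_p(\sqrt\varepsilon),\quad \frac1n\sum_{\mathcal B}\tilde g_i\tilde g_i^T=I+o_p(1).\tag{7}$$
*This splitting is regular with $A=O_p(1)$ and $\eta=o_p(1)$.*

**Proof.** (a) Take $\mathcal B=\{i:Y_i=X_i,\ b_i\le\varepsilon^{-1/2}\}$. Apply Bernstein's inequality, at level $e^{-z}/(2r+4)$, to the clean averages of
$$1\{b>\varepsilon^{-1/2}\},\qquad b^21\{b\le\varepsilon^{-1/2}\},\qquad\text{each coordinate of }\pm g\,1\{b\le\varepsilon^{-1/2}\}.$$
Their means are at most $\varepsilon Eb^2$, $Eb^2$ and $\sqrt\varepsilon Eb^2$, and their deviations are at most $C\varepsilon$, $C$ and $C\sqrt\varepsilon$. Deleting $k$ terms changes the last average by at most $\sqrt\varepsilon$. This gives (5).

Enlarge $A$ so that $E[\tilde g\tilde g^T1\{b\le A\}]\succeq 3I/4$. Hoeffding's inequality then gives the first part of (6) with probability $1-Ce^{-cn}$, since the deletions cost at most $A^2\varepsilon$.

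For the second part, fix $M$. Terms with $b>M$ contribute at most $C/M$ to the average over $\mathcal B$ and to the expectation. The clean average of the other terms is uniformly within $\eta/2$ of its expectation with probability $1-Ce^{-cn}$, by the uniform law of large numbers and the bounded differences inequality. The deletions cost $CM\varepsilon$. Choose $M$ large and then $\varepsilon_0$ small, noting that $n\ge z/\varepsilon_0$.

(b) Let $\eta_n\to0$ so slowly that $E[b^21\{b>\eta_n\varepsilon^{-1/2}\}]=o(\eta_n^2)$. The expected number of observations above this level is $o(k)$. The first sum in (7) is at most $\eta_n^2+o_p(1)$. The other claims follow from this, the Cauchy–Schwarz inequality, the laws of large numbers and $\bar g_n=O_p(n^{-1/2})$. ∎

Two consequences of regularity will be used repeatedly.

*Correction of the bulk.* Let $\|\theta-\theta_0\|$ and $\|v\|$ be $O(\sqrt\varepsilon)$, with $\varepsilon$ small. Then there are positive weights on $\mathcal B$ such that
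$$\frac1n\sum_{\mathcal B}(w_i-1)\tilde g_i(\theta)=v,\qquad \Psi=O(\varepsilon).$$
By (6), one can take $w_i=1+a^T\tilde g_i(\theta)1\{b_i\le A\}$ with $\|a\|=O(\sqrt\varepsilon)$. Hence any weights on $\mathcal O$ with $W+\|m(\theta)\|=O(\sqrt\varepsilon)$ extend to a feasible point of (4) with $\Psi=O(\varepsilon)$. In the setting of Lemma 2(b) the indicator can be dropped, and then
$$\Psi=\tfrac12\|v\|^2+o_p(\varepsilon).\tag{8}$$

*A bound for feasible points.* Since $\rho(w)\ge c\min\{(w-1)^2,|w-1|\}$, we have $|w-1|y\le C\{\rho(w)+y^2\}$ for $0\le y\le1$. Take $y=b_i\sqrt\varepsilon$ and sum over $\mathcal B$. With (5) and (6), this shows that every feasible $(w,\theta)$ satisfies
$$\|\mu(\theta)+m(\theta)\|\le C(\sqrt\varepsilon+\Psi/\sqrt\varepsilon)+\eta\|\theta-\theta_0\|.\tag{9}$$

The minimum in (4) is not bounded uniformly over the outliers when $\rho(0)=\infty$, as for EL. The next proof therefore compares a minimizer with a rescaled copy of itself, so that the large terms cancel.

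**Lemma 3.** *Assume $\beta<\pi/2$ and iii). Let the splitting be $(\varepsilon,A,1/(2C_1))$-regular, with $\varepsilon$ sufficiently small. Suppose that $c_\phi<\infty$, or that $n^{-1}\sum_{\mathcal O}b_i\le A\sqrt\varepsilon$. Then (4) has a solution with finite value, and every solution $(w,\theta)$ satisfies*
$$\|\theta-\theta_0\|+\|m\|\le C\sqrt\varepsilon,\qquad \Psi+W\le C\varepsilon.\tag{10}$$
*There is $\tilde t=(\alpha,t^T)^T$ with $\|\tilde t\|\le C\sqrt\varepsilon$ such that*
$$w_i=\arg\min_{u\ge0}\{\rho(u)+u\,\tilde t^T\tilde g_i(\theta)\}\quad\text{for all }i.\tag{11}$$
*The same holds when $\theta$ is fixed at $\theta_0$. The constants may depend on $A$.*

**Proof.** Small positive weights on $\mathcal O$ extend to a feasible point of finite value. A minimizer exists by compactness and lower semicontinuity. Put $N=W+\|m\|$. We claim that
$$\Psi+W\le C\varepsilon\{1+\log^+(N/\sqrt\varepsilon)\}.\tag{12}$$

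Suppose first that $c_\phi<\infty$. From $-\rho'(u)\le c_\phi/u$ and convexity,
$$\rho(u)-\rho(su)\ge\tfrac12\rho'(2)(u-4)-c_\phi\log(1/s),\qquad 0<s\le\tfrac12,$$
whenever $\rho(u)$ is finite. Multiply the weights on $\mathcal O$ by $s=\min(1/2,\sqrt\varepsilon/N)$ and extend them to a feasible point at $\theta_0$. Minimality gives
$$\Psi+\frac1n\sum_{\mathcal O}\{\rho(w_i)-\rho(sw_i)\}\le C\varepsilon,$$
which proves (12). In the other case, extend unit weights on $\mathcal O$. The minimum is then at most $Cn\varepsilon$, and (12) follows from $u\le C\{1+\rho(u)\}$.

Lemma 1(b) and (9) give
$$\|\theta-\theta_0\|+N\le C\{\sqrt\varepsilon+(\Psi+W)/\sqrt\varepsilon\}.$$
By (12), $y=N/\sqrt\varepsilon$ satisfies $y\le C(1+\log^+y)$. Thus $y$ is bounded, and (10) follows.

At this $\theta$, problem (4) is convex with affine constraints and has a strictly positive feasible point. A multiplier satisfying (11) therefore exists (Rockafellar, 1970, Theorem 28.2). If $\tilde t\neq0$, choose bulk weights $w'$ with $\Psi'\le C\varepsilon$ and
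$$\frac1n\sum_{\mathcal B}(w_i'-w_i)\tilde g_i(\theta)=-\sqrt\varepsilon\,\tilde t/\|\tilde t\|.$$
Summing (11) over $\mathcal B$ gives $\sqrt\varepsilon\|\tilde t\|\le\Psi'-\Psi\le C\varepsilon$. All these comparisons remain available when $\theta$ is fixed at $\theta_0$. ∎

For EL, (11) reduces to (2), with $\alpha=0$. Hence the ratios $q_i=\hat w_i/w_{0i}$ satisfy
$$\sum_i(q_i-1)=t_0^T\sum_i\hat w_i\{g_i-g_i(\hat\theta)\},\qquad \sum_i(q_i^{-1}-1)=\hat t^T\sum_i w_{0i}\{g_i(\hat\theta)-g_i\}.\tag{13}$$

**Theorem 4.** *Assume $\beta<\pi/2$, iii) and $c_\phi<\infty$. There are $C$ and $\varepsilon_0>0$ such that, for all $k\ge0$ and $z\ge1$ with $k+z\le\varepsilon_0n$, with probability at least $1-e^{-z}$,*
$$\sup_{\mathcal Y_k}\|\hat\theta_\phi-\theta_0\|\le C\sqrt{\frac{k+z}n},\qquad \sup_{\mathcal Y_k}L_n\le C(k+z).$$

**Proof.** The first bound follows from Lemmas 2(a) and 3. For the second, (13) and Lemma 1(a) give $L_n\le2\sum(q_i-1)\le Cn\|t_0\|\,\|\hat\theta-\theta_0\|\le Cn\varepsilon$. ∎

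The condition on $\beta$ cannot be removed by using another estimator. Part (a) of the next theorem is a local form of the argument of Bahadur and Savage (1956).

**Theorem 5.** *Assume $\beta=\pi/2$.*

*(a) For every $M$ there are distributions $F_n$ satisfying (1) at points $\theta_n$ with $\sqrt n\|\theta_n-\theta_0\|=M$, such that the total variation distance between $F_n^{\otimes n}$ and $F^{\otimes n}$ tends to zero. Thus no estimator is root-$n$ consistent uniformly over the distributions of the model within Hellinger distance $n^{-1/2}$ of $F$.*

*(b) Under iv), $\sqrt n\sup_{\mathcal Y_r}\|\hat\theta_\phi-\theta_0\|$ is not bounded in probability, for any $\phi$.*

**Proof.** Choose a unit vector $h$ with $-Gh\in K$, and put $\theta_n=\theta_0+Mh/\sqrt n$.

(a) By the definition of $K$, there are measures $\nu_n$ of mass $o(1/n)$ with $\sqrt n\int g(x,\theta_0)\,d\nu_n\to-MGh$. By Lemma 1(a), $\mu(\theta_n)+\int g(x,\theta_n)\,d\nu_n=o(n^{-1/2})$. For a large fixed $A$ there is therefore $a_n=o(n^{-1/2})$ such that
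$$dF_n=\big(1+a_n^T\tilde g(x,\theta_n)1\{b\le A\}\big)\,dF+d\nu_n$$
is a probability measure satisfying (1) at $\theta_n$. Its squared Hellinger distance from $F$ is $O(\|a_n\|^2+\nu_n(\mathcal X))=o(1/n)$, which proves the claim.

(b) Write $-Gh=\sum a_ld_l$, with $a_l>0$ and linearly independent $d_l\in\mathcal D$. For each $l$ insert one outlier $x_{ln}$ with $g(x_{ln},\theta_0)/\sqrt n\to Ma_ld_l$. Then $n^{-1}\sum g_i(\theta_n)=\bar g_n+o_p(n^{-1/2})$. By (8), the minimum in (4) is at most $n\|\bar g_n\|^2/2+o_p(1)$.

With a probability whose lower limit is bounded below by a positive number independent of $M$, both $n\|\bar g_n\|^2$ and this minimum are below $\rho(1/2)$. In that event all outlier weights lie in $(1/2,C)$, so $\sqrt n\|m\|\ge cM$ by linear independence. On the other hand, (9) and Lemma 1(a) give $\|m\|\le C(n^{-1/2}+\|\hat\theta_\phi-\theta_0\|)$. The constants do not depend on $M$, which is arbitrary. ∎

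**Remark 6.** For a mean, it is known that a variance bound permits bias $O(\sqrt{k/n})$ (Steinhardt, Charikar and Valiant, 2018) and sub-Gaussian deviations at many confidence levels simultaneously (Devroye et al., 2016). Those results use estimators built for the purpose. Theorem 4 gives both properties to the ordinary EL estimator in general models. The phenomenon resembles the automatic robustness of minimum distance functionals (Donoho and Liu, 1988), although here one outlier can make the minimized divergence arbitrarily large.

## 4. Exact maximal bias

From now on $\varepsilon=k/n\to0$, and we use the splitting of Lemma 2(b). Its stochastic error terms are bounded by functions of the clean sample. On events of probability arbitrarily close to one, they can be treated as deterministic $o$ and $O$ terms. It is then enough to follow an arbitrary sequence of outcomes, contaminations and minimizers, passing to subsequences when convenient.

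**Lemma 7.** *Under the assumptions of Lemma 3, with $\theta$ free or fixed at $\theta_0$, we have $\max_{\mathcal B}|w_i-1|\to0$, all limit points of $m/\sqrt\varepsilon$ belong to $K$, and*
$$t=\bar g_n+G(\theta-\theta_0)+m+o(\sqrt\varepsilon),\qquad \Psi=\tfrac12\|t\|^2+o(\varepsilon).\tag{14}$$
*When $\theta$ is free, $t^T\sum_i w_iG_i(\theta)=0$ and*
$$t=R(\bar g_n+m)+o(\sqrt\varepsilon),\qquad G(\theta-\theta_0)=-\Pi(\bar g_n+m)+o(\sqrt\varepsilon).\tag{15}$$

**Proof.** The claim about $K$ holds because $W/\sqrt\varepsilon\to0$. On $\mathcal B$ we have $|\tilde t^T\tilde g_i(\theta)|\le C\eta_n$, so (11) gives $w_i=1-(1+o(1))\tilde t^T\tilde g_i(\theta)$ uniformly. Substitute this in the constraints and use (7), (10) and Lemma 1(a). The constraint $\sum w_i=n$ gives $\alpha=o(\sqrt\varepsilon)$, and the others give the formula for $t$. Expanding $\rho$ at $1$ gives the formula for $\Psi$.

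If $\theta$ is free, hold the weights on $\mathcal O$ fixed. The remaining variables are interior, and the constraints have full rank in the bulk weights. The Lagrange multiplier is therefore unique and equals $\tilde t$, so $t^T\sum w_iG_i(\theta)=0$. By ii), the part of $n^{-1}\sum w_iG_i(\theta)$ coming from $\mathcal O$ is $O(\sqrt\varepsilon)$, while the bulk part tends to $G$. Thus $\Pi t=o(\sqrt\varepsilon)$, and (15) follows from (14). ∎

For a finite nonnegative measure $\xi$ on $\mathcal D$, let $v_\xi=\int y\,\xi(dy)$, and define
$$\Gamma=\sup\Big\{\|\Pi v_\xi\|:\ \int(y^TRv_\xi)_+\,\xi(dy)\le1\Big\}.$$
The integral is at least $\|Rv_\xi\|^2$, so $\Gamma\le\tan\beta$. Point masses show that $\Gamma=\tan\beta$ if the angle $\beta$ is attained on $\mathcal D$, for instance if $K$ is a half-line. They also show that, under iv), $\Gamma>0$ if and only if $\beta>0$.

**Theorem 8.** *Assume $\beta<\pi/2$, iii), $k\to\infty$ and $k/n\to0$. Let*
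$$B_n=\sqrt{n/k}\;\sup_{\mathcal Y_k}\|G(\hat\theta_\phi-\theta_0)\|.$$

*(a) If $c_\phi<\infty$, then $B_n\le\sqrt{c_\phi}\tan\beta+o_p(1)$.*

*(b) If iv) holds and $K$ contains no line, then*
$$B_n\xrightarrow{\ P\ }\Gamma\sqrt{c_\phi}.$$
*The case $c_\phi=\infty$ is included when $\beta>0$.*

**Proof.** Since $k\to\infty$, we have $\bar g_n=o(\sqrt\varepsilon)$. Let $m/\sqrt\varepsilon\to v\in K$. By (15), $t/\sqrt\varepsilon\to Rv$ and $G(\hat\theta_\phi-\theta_0)/\sqrt\varepsilon\to-\Pi v$.

*Upper bounds.* By (11), $w_it^Tg_i(\hat\theta_\phi)\le c_\phi+|\alpha|w_i$ for every $i$. Since $|\mathcal O|\le k(1+o(1))$ and $W=O(\varepsilon)$,
$$\frac1k\sum_{\mathcal O}w_i\big(t^Tg_i(\hat\theta_\phi)\big)_+\le c_\phi+o(1).\tag{16}$$
Dropping the positive part gives $\|Rv\|^2\le c_\phi$. As $\|\Pi v\|\le\|Rv\|\tan\beta$, part (a) follows.

If $K$ contains no line, Lemma 1(c) shows that the measures
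$$\xi_n=\frac1{n\sqrt\varepsilon}\sum_{i\in\mathcal O,\ g_i\neq0}w_i\|g_i\|\,\delta_{g_i/\|g_i\|}$$
have bounded mass. Terms with $\|g_i\|\le M$ have total mass at most $MW/\sqrt\varepsilon\to0$. Hence any weak limit $\xi$ is carried by $\mathcal D$, and $v_\xi=v$. Replacing $g_i(\hat\theta_\phi)$ by $g_i$ changes (16) by $O(\sqrt\varepsilon)$. Thus $\int(y^TRv)_+\,\xi(dy)\le c_\phi$, and $\|\Pi v\|\le\Gamma\sqrt{c_\phi}$ by homogeneity.

*Lower bound.* We may assume $\Gamma>0$. Fix $w_*\in(0,1)$ and $0<c<c_*=-w_*\rho'(w_*)$. Take a nonzero measure admissible in the definition of $\Gamma$ and multiply it by $\sqrt c$. By Carathéodory's theorem we may suppose that the result is a finite sum $\xi=\sum a_l\delta_{d_l}$, with $a_l>0$. With $\tau=Rv_\xi$, we have $\sum a_l(\tau^Td_l)_+\le c$.

We choose weights $\omega_l>0$ and points $y_l=s_ld_l$, $s_l>0$, with $\rho'(\omega_l)=-\tau^Ty_l$, and put $\pi_l=a_l/(\omega_ls_l)$.

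- If $\tau^Td_l>0$, take $\omega_l=w_*$. Then $\pi_l=a_l\tau^Td_l/c_*$.
- If $\tau^Td_l<0$, take $\omega_l$ large. Then $\pi_l$ is as small as we wish.
- If $\tau^Td_l=0$, take $\omega_l=1$ and $s_l$ large, with the same effect.

We can thus arrange $\sum\pi_l<1$, while $\sum\pi_l\omega_ly_l=v_\xi$.

For each $l$, replace $\lfloor\pi_lk\rfloor$ observations by a point $x_{ln}$ with $\sqrt\varepsilon\,g(x_{ln},\theta_0)\to y_l$. Include among those replaced the $o(k)$ large clean observations. Then $n^{-1}\sum_{\mathcal O}b_i=O(\sqrt\varepsilon)$, so Lemmas 3 and 7 apply even if $c_\phi=\infty$.

The fitted weights in group $l$ are equal by (11) and bounded by (10). Let them tend to $\omega_l'$, and let $t/\sqrt\varepsilon\to\tau'$. Then $\omega_l'$ minimizes $\rho(u)+u\,\tau'^Ty_l$, and $\tau'=R\sum\pi_l\omega_l'y_l$. The minimizer of $\rho(u)+uz$ is nonincreasing in $z$, so
$$\|\tau'-\tau\|^2=\sum_l\pi_l(\omega_l'-\omega_l)(\tau'-\tau)^Ty_l\le0.$$
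Hence $\tau'=\tau$, $\omega_l'=\omega_l$ and $m/\sqrt\varepsilon\to v_\xi$. Taking the supremum over $\xi$, $c$ and $w_*$ completes the proof. ∎

**Remark 9.** For power divergences, $\phi'(x)-\phi(x)/x=(x^\lambda-x^{-1})/(1+\lambda)$. Therefore $c_{\phi_\lambda}=|\lambda|^{|\lambda|/(1+\lambda)}$ for $\lambda\le0$, with limits taken at $0$ and $-1$.

| Estimator | Euclidean ($w_i\ge0$) | Exponential tilting | Hellinger | EL | Pearson type |
|---|---|---|---|---|---|
| $\lambda$ | $-2$ | $-1$ | $-1/2$ | $0$ | $>0$ |
| $c_\phi$ | $1/4$ | $1/e$ | $1/2$ | $1$ | $\infty$ |

In every model covered by Theorem 8(b) with $\beta>0$, the maximal bias of EL is asymptotically $\sqrt2$ times that of the Hellinger estimator and $\sqrt e$ times that of exponential tilting.

## 5. Robustness of the test statistics

### 5.1 Worst-case inflation

All weights in this section are EL weights. We write $m_0$ and $\hat m$ for the vector $m$ of the restricted and unrestricted fits. Put
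$$J=\sum_i(q_i+q_i^{-1}-2)=\sum_i w_{0i}\hat w_i\{t_0^Tg_i-\hat t^Tg_i(\hat\theta)\}^2.$$
By (13) and Lemma 1(a),
$$J\le Cn(\|t_0\|+\|\hat t\|)\|\hat\theta-\theta_0\|.\tag{17}$$
On $\mathcal B$ the expression in braces is $(t_0-\hat t)^Tg_i+O(\varepsilon b_i)$. The bulk part of $J$ thus satisfies
$$J_{\mathcal B}^{1/2}=(1+o(1))\sqrt n\|t_0-\hat t\|+O(\sqrt n\,\varepsilon),\tag{18}$$
and the bulk part of every $S_n^\phi$ is $(1+o(1))J_{\mathcal B}$.

**Theorem 10.** *Assume $0<\beta<\pi/2$, iii), $k\to\infty$ and $k/n\to0$.*

*(a) $k^{-1}\sup_{\mathcal Y_k}L_n\le-2\log\cos\beta+o_p(1)$.*

*(b) If $K$ is a half-line, generated by a unit vector $d$, then*
$$\frac1k\sup_{\mathcal Y_k}L_n\xrightarrow{P}-2\log\cos\beta,\qquad \frac1k\sup_{\mathcal Y_k}T_n^\lambda\xrightarrow{P}\infty\quad(\lambda>0).$$

*(c) If in addition $\beta\le\pi/3$, then for $-1<\lambda<0$,*
$$\frac1k\sup_{\mathcal Y_k}S_n^\lambda\xrightarrow{P}2(1-\cos\beta).$$
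*This also holds for $\lambda=-1$ if $Eb^3<\infty$, $k\le n^{1-\delta}$ for some $\delta>0$, and $\|(I-dd^T)g(x,\theta_0)\|\le Cb(x)^\kappa$ for some $\kappa\in(0,1)$.*

**Proof.** Put $\gamma=\cos\beta$.

*Part (a).* Let $\hat m/\sqrt\varepsilon\to v\in K$. The unrestricted fit has $\Psi=\varepsilon\|Rv\|^2/2+o(\varepsilon)$. Multiply its weights on $\mathcal O$ by $\gamma$ and correct the bulk at $\theta_0$. By (8), the new bulk cost is $\varepsilon\gamma^2\|v\|^2/2+o(\varepsilon)$, and $\gamma\|v\|\le\|Rv\|$. Each term $\rho(w_i)$ with $i\in\mathcal O$ increases by at most $-\log\gamma$. Hence $L_n\le-2|\mathcal O|\log\gamma+o(k)$.

*Limits when $K$ is a half-line.* Let $m_0/\sqrt\varepsilon\to ad$ and $\hat m/\sqrt\varepsilon\to\hat ad$. Then $t_0/\sqrt\varepsilon\to ad$ and $\hat t/\sqrt\varepsilon\to\hat aRd$. Put $s_i=\sqrt\varepsilon\|g_i\|$, and let $k^{-1}\sum_{\mathcal O}\delta_{s_i}$ converge weakly to a measure $\Lambda$ on $[0,\infty]$, of mass at most one.

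Since $\mathcal D=\{d\}$, both $\sqrt\varepsilon g_i$ and $\sqrt\varepsilon g_i(\hat\theta)$ equal $s_id+o(1+s_i)$, uniformly in $i$. Therefore
$$w_{0i}^{-1}=1+as_i+o(1+s_i),\qquad \hat w_i^{-1}=1+\gamma^2\hat as_i+o(1+s_i).\tag{19}$$
By Lemma 1(c), we also have $a=\lim k^{-1}\sum_{\mathcal O}w_{0i}s_i$ and $\hat a=\lim k^{-1}\sum_{\mathcal O}\hat w_is_i$.

If $\Lambda((0,\infty])>0$, these relations force $a>0$ and $\hat a>0$. If one of $a,\hat a$ is positive, its equation in (20) below holds, and so $\Lambda((0,\infty])>0$. Thus either $a=\hat a=0$, or both are positive and
$$a=\int\frac{s}{1+as}\,d\Lambda,\qquad \hat a=\int\frac{s}{1+\gamma^2\hat as}\,d\Lambda.\tag{20}$$
In the second case, (18) and (19) give
$$\frac{S_n^\lambda}k\to\|ad-\hat aRd\|^2+2\int\frac{\phi_\lambda(q(s))}{1+as}\,d\Lambda,\qquad q(s)=\frac{1+as}{1+\gamma^2\hat as}.\tag{21}$$

*Lower bounds.* Replace $k$ observations, including the large clean ones, by a single point with $s_i\to\infty$. Then $\Lambda=\delta_\infty$, $a=1$ and $\hat a=1/\gamma$. The limit in (21) is $2(1-\gamma)$.

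By (14), the bulk costs of the two fits agree up to $o(\varepsilon)$. On $\mathcal O$ the weights tend to zero and $q_i\to1/\gamma$. Hence $L_n/k\to-2\log\gamma$. For $\lambda>0$, each outlier contributes to $T_n^\lambda$ a positive multiple of $s_i^\lambda(1-\gamma^\lambda+o(1))$, while the bulk contributes $O(k)$. This proves (b) and the lower bound in (c).

*Upper bound in (c) when $a,\hat a>0$.* The function $y\mapsto\int s\{y(1+ys)\}^{-1}d\Lambda$ is decreasing. It equals $1$ at $a$ and $\gamma^{-2}$ at $\gamma^2\hat a$. Thus $\gamma^2\hat a\le a$, so $q\ge1$. Equations (20) then give $\hat a\ge a$ and $\gamma^2\hat a^2\le a^2\le1$.

With $u=\gamma\hat a/a\in[\gamma,1]$, the first term in (21) is
$$a^2(1+u^2-2\gamma u)\le2(1-\gamma)a^2.$$

For the second term, let $E_*$ denote expectation under the probability measure $s\{a(1+as)\}^{-1}d\Lambda$. By (20), $E_*(q-1)=\hat a/a-1\le\gamma^{-1}-1$. The function $q-1$ is increasing, while $(q-1)/s$ and $1/s$ are decreasing. Use $2\phi_\lambda(q)\le(q-1)^2$ for $q\ge1$, and apply Chebyshev's covariance inequality twice. The second term is at most
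$$aE_*\frac{(q-1)^2}s\le\{E_*(q-1)\}^2\,aE_*\frac1s\le(\gamma^{-1}-1)^2\int\frac{d\Lambda}{1+as}\le(\gamma^{-1}-1)^2(1-a^2).$$
Since $\gamma\ge1/2$, we have $(\gamma^{-1}-1)^2\le2(1-\gamma)$. The limit in (21) is therefore at most $2(1-\gamma)$.

*Upper bound in (c) when $a=\hat a=0$.* We show that $S_n^\lambda=o(k)$. Now $t_0$ and $\hat t$ are $o(\sqrt\varepsilon)$, and $J=o(k)$ by (17). For $-1\le\lambda<0$ we have $\phi_\lambda(q)\le C(q+q^{-1}-2)$, so the indices with $w_{0i}\le2$ contribute $o(k)$.

The other indices belong to $\mathcal O$. For either fit, $|w_i-1|=w_i|t^Tg_i(\theta)|$, and Lemma 1(c) gives
$$\sum_{\mathcal O}|w_i-1|\le Cn\|t\|\sqrt\varepsilon=o(k).\tag{22}$$
If $w_{0i}>2$ and $q_i\ge1$, then $w_{0i}\phi_\lambda(q_i)\le(\hat w_i-1)/|\lambda|$. If $w_{0i}>2$, $q_i<1$ and $\lambda>-1$, then $w_{0i}\phi_\lambda(q_i)\le2(w_{0i}-1)/(1+\lambda)$. Both kinds of terms sum to $o(k)$.

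For $\lambda=-1$ and $q_i<1$, we have instead $\phi_{-1}(q_i)\le\log(J+2)$. By (22), it remains to show that $\|t_0\|=o(\sqrt\varepsilon/\log k)$ whenever some $w_{0i}>2$.

Such an index has $t_0^Tg_i<-1/2$, and so $\|g_i\|\ge\varepsilon^{-1/2}$. The growth condition then gives $t_0^Td\le C\|t_0\|\varepsilon^{(1-\kappa)/2}$. By Hölder's inequality and Lemma 1(c), $\|(I-dd^T)m_0\|\le C\varepsilon^{1-\kappa/2}$. Also $-C\varepsilon\le d^Tm_0\le C\sqrt\varepsilon$, because $d^Tg(\cdot,\theta_0)$ is bounded below. Hence $t_0^Tm_0\le C\|t_0\|\varepsilon^{1-\kappa/2}$.

The constraint in (2) gives
$$(1+o(1))\|t_0\|^2=\frac1n\sum_{\mathcal B}w_{0i}(t_0^Tg_i)^2=t_0^T\Big(\frac1n\sum_{\mathcal B}g_i+m_0\Big).$$
Since $Eb^3<\infty$, Hölder's inequality gives $n^{-1}\sum_{\mathcal B}g_i=O_p(n^{-1/2}+\varepsilon^{2/3})$. Therefore
$$\|t_0\|/\sqrt\varepsilon=O_p\big(k^{-1/2}+\varepsilon^{1/6}+\varepsilon^{(1-\kappa)/2}\big)=o_p(1/\log k).\qquad∎$$

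### 5.2 Asymptotic null distribution

Let $Z_n=\sqrt n\,\Pi\bar g_n$. This vector depends only on the clean sample, and $\|Z_n\|^2$ converges in law to $\chi_p^2$.

**Theorem 11.** *Assume $\beta=0$ and iii).*

*(a) For every fixed $k\ge1$ and every $\phi$, uniformly over $\mathcal Y_k$,*
$$\sqrt n\,G(\hat\theta-\theta_0)=-Z_n+o_p(1),\qquad L_n=\|Z_n\|^2+o_p(1),\qquad S_n^\phi=\|Z_n\|^2+o_p(1).$$

*(b) Suppose also that $K$ contains no line, that $\|\Pi g(x,\theta_0)\|\le Cb(x)^\kappa$ with $0<\kappa<1$, and that $\|G_x(\theta)-G_x(\theta_0)\|\le H(x)\|\theta-\theta_0\|$ with $EH<\infty$. Then the conclusions for $\hat\theta$ and $L_n$ hold whenever*
$$k=o\big(n^{(1-\kappa)/(2-\kappa)}\big).$$

**Proof.** We first show that, in both cases,
$$\sqrt n\,G(\hat\theta-\theta_0)=-Z_n+o(1),\qquad \sqrt n\,\Pi t_0=Z_n+o(1),\qquad \sqrt n\,\Pi\hat t=o(1).\tag{23}$$
In case (a) this follows from Lemma 7, because $\Pi$ vanishes on $K$.

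In case (b), put $\zeta=\varepsilon^{1-\kappa/2}$, and let $(w,t,\theta)$ be either fit. For $\theta'$ between $\theta_0$ and $\hat\theta$,
$$\frac1n\sum_iw_iG_i(\theta')=G+O(\sqrt\varepsilon).\tag{24}$$
On $\mathcal O$ this follows from ii). On $\mathcal B$ it follows from $|w_i-1|\le C\sqrt\varepsilon b_i$, the Lipschitz condition, (7) and the square integrability of $G_X(\theta_0)$. The constraint therefore gives
$$\frac1n\sum_iw_i\Pi g_i+G(\theta-\theta_0)=O(\varepsilon).$$

On $\mathcal B$ we have $w_i=1-t^Tg_i+O(\varepsilon b_i^2)$. The remainder contributes $O(\varepsilon\max_{\mathcal B}b_i^\kappa)=o(\zeta)$ to this sum. Furthermore,
$$\frac1n\sum_{\mathcal B}\Pi g_i=\Pi\bar g_n+o(\zeta),\qquad \frac1n\sum_{\mathcal B}\Pi g_ig_i^T=\Pi+o(\varepsilon^{(1-\kappa)/2}).$$
Here the omitted clean terms are bounded by Hölder's inequality and (7). The second relation also uses the Marcinkiewicz–Zygmund law, since $\Pi gg^T$ has a finite moment of order $2/(1+\kappa)\in(1,2)$. Thus, for any $k\ge1$ with $k/n\to0$,
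$$\Pi t=\Pi\bar g_n+G(\theta-\theta_0)+\Pi m+o(\zeta).\tag{25}$$
By Hölder's inequality and Lemma 1(c), $\|\Pi m\|\le CW^{1-\kappa}(n^{-1}\sum_{\mathcal O}w_ib_i)^\kappa=O(\zeta)$. By (24) and Lemma 7, $\Pi\hat t=O(\varepsilon)$. The condition on $k$ says that $\sqrt n\zeta\to0$, so (23) holds.

Now expand the right sides of (13). The weighted Jacobians are $G+o(1)$ in case (a), where $t_0$ and $\hat t$ are $O(n^{-1/2})$. They satisfy (24) in case (b), where $\sqrt n\,\varepsilon\to0$. In both cases,
$$\sum(q_i-1)=-nt_0^TG(\hat\theta-\theta_0)+o(1)=\|Z_n\|^2+o(1),\qquad \sum(q_i^{-1}-1)=o(1).$$
Hence $J=\|Z_n\|^2+o(1)$. But (18) and (23) give $J_{\mathcal B}\ge\|Z_n\|^2-o(1)$. The nonnegative terms of $J$ indexed by $\mathcal O$ must therefore sum to $o(1)$.

It follows that $\max_i|q_i-1|\to0$ and
$$L_n=2\sum(q_i-1)-(1+o(1))\sum(q_i-1)^2=\|Z_n\|^2+o(1).$$
For fixed $k$, the weights on $\mathcal O$ are at most $nW=O(1)$. Thus $S_n^\phi=(1+o(1))\sum w_{0i}(q_i-1)^2=\|Z_n\|^2+o(1)$. ∎

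**Remark 12.** These expansions persist under alternatives contiguous to $F^{\otimes n}$, so the outliers do not affect local power either. Under the assumptions of Theorem 8(b), the condition $\beta=0$ is necessary for part (a). Indeed, if (a) held for each fixed $k$, it would hold for some $k_n\to\infty$, and this forces $\Gamma=0$.

## 6. Two examples

### 6.1 The mean-variance model

Consider $g(x,\theta)=(x-\theta,\ x^2-2\theta^2-1)^T$ with $F=\mathcal N(\theta_0,\sigma^2)$, where $\sigma^2=1+\theta_0^2$. This is the example of Qin and Lawless (1994) used in the simulations of Balakrishnan et al. (2014).

With $U=(X-\theta_0)/\sigma$, a fixed linear map turns $g(X,\theta_0)$ into $(U,(U^2-1)/\sqrt2)^T$. In these coordinates $G=-(1/\sigma,\ \sqrt2\theta_0/\sigma^2)^T$, and $K$ is the half-line generated by $(0,1)^T$. Hence
$$\tan\beta=\frac{\sqrt2\,|\theta_0|}{\sqrt{1+\theta_0^2}},$$
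so $\beta<\pi/3$. Conditions i)–iv) hold on every compact interval with $\theta_0$ in its interior. The growth condition of Theorem 10(c) holds with $\kappa=1/2$.

At $\theta_0=1$ we have $\beta=\pi/4$. By Theorems 8 and 10, the worst-case inflation per outlier is $2-\sqrt2\approx0.586$ for $S_n^{-1}$ and $\log2\approx0.693$ for $L_n$. It is $1$ for the Wald statistic $n\|G(\hat\theta-\theta_0)\|^2$, and infinite for $T_n^{2/3}$ and $T_n^1$.

At $\theta_0=0$ we have $\beta=0$. The influence function of $\hat\theta$ is then that of the sample mean. Nevertheless, $\hat\theta$ remains efficient and $L_n$ remains asymptotically $\chi_1^2$ after any $o(n^{1/3})$ observations are replaced.

This order is sharp for the estimator. Place all $k$ outliers at $\varepsilon^{-1/4}$, overwriting the large clean observations. Their weights are bounded away from zero, because $\hat t=O(\sqrt\varepsilon)$. By (25), $\hat\theta$ moves by an amount of exact order $(k/n)^{3/4}$.

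Balakrishnan et al. (2014) reported that contamination changed the ranking of the statistics in favour of $S_n^{-1}$ at $\theta_0=1$, and left it unchanged at $\theta_0=0$. The two angles agree with this pattern, although that study used moderate shifts and $n\le60$.

### 6.2 Normal location and scale

Let $\theta$ be the mean and variance of a normal distribution. Equate the first $r$ moments to their normal values, with $r\ge4$ even. After standardization, $g(X,\theta_0)$ consists of the orthonormal Hermite polynomials of degrees $1,\dots,r$.

The range of $G$ is spanned by the first two coordinates, while $K$ is the positive half of the last axis. So $\beta=0$, iii) holds, and Theorem 11(b) applies with $\kappa=2/r$. The EL estimator is thus as efficient as the normal maximum likelihood estimator, and its limit law is unaffected by $o(n^{(r-2)/(2r-2)})$ arbitrary outliers. The exponent approaches $1/2$ as $r$ increases.

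## 7. Concluding remarks

For unbounded estimating functions, the influence function does not determine whether empirical divergence procedures are robust. Under conditions i) and ii), the local question is decided by the angle $\beta$. Uniform root-$n$ estimation is impossible when $\beta=\pi/2$. The bias of EL is at most of order $\sqrt{k/n}$ when $\beta<\pi/2$. Finitely many outliers have no first-order effect when $\beta=0$. The divergence affects the maximal bias only through $c_\phi$.

Our results assume a compact parameter space, and condition ii) generally excludes instrumental variables models with unbounded regressors. The exact inflation of $S_n^\lambda$ has been found only when $K$ is a half-line and $\beta\le\pi/3$. Its value for other cones, and the corresponding constants for composite null hypotheses, remain open.

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, **27**, 1115–1122.

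Balakrishnan, N., Martín, N. and Pardo, L. (2014). Empirical phi-divergence test statistics for testing simple and composite null hypotheses. arXiv:1405.5786.

Broniatowski, M. and Keziou, A. (2012). Divergences and duality for estimation and test under moment condition models. *Journal of Statistical Planning and Inference*, **142**, 2554–2573.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *The Annals of Statistics*, **44**, 2695–2725.

Diakonikolas, I., Kane, D. M. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. *Advances in Neural Information Processing Systems*, **33**.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *The Annals of Statistics*, **16**, 552–586.

Grendár, M. and Špitalský, V. (2014). Multinomial and empirical likelihood under convex constraints: directions of recession, Fenchel duality, perturbations. arXiv:1408.5621.

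Imbens, G. W., Spady, R. H. and Johnson, P. (1998). Information theoretic approaches to inference in moment condition models. *Econometrica*, **66**, 333–357.

Kitamura, Y., Otsu, T. and Evdokimov, K. (2013). Robustness, infinitesimal neighborhoods, and moment restrictions. *Econometrica*, **81**, 1185–1201.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *The Annals of Statistics*, **22**, 1081–1114.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, **72**, 219–255.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, **75**, 237–249.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *The Annals of Statistics*, **22**, 300–325.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

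Ronchetti, E. and Trojani, F. (2001). Robust inference with GMM estimators. *Journal of Econometrics*, **101**, 37–69.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *The Annals of Statistics*, **35**, 634–672.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *Proceedings of the 9th Innovations in Theoretical Computer Science Conference*.

Toma, A. (2013). Robustness of dual divergence estimators for models satisfying linear constraints. *C. R. Acad. Sci. Paris*, Ser. I, **351**, 311–316.

Tsao, M. and Zhou, J. (2001). On the robustness of empirical likelihood ratio confidence intervals for location. *Canadian Journal of Statistics*, **29**, 129–140.
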